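# Separating Nonlinear from Linear Static Control Laws for Resiliency of Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyber-physical system (CPS) can be protected by rotating among redundant controllers that are re-initialized in turn. Fu, Krishnamurthy and Khorrami showed that the state stays bounded when the compromised fraction of the controllers is below $\lambda/(\lambda+\lambda_a)$, where $\lambda$ and $\lambda_a$ are the decay and growth rates of a Lyapunov function. Re-initialization erases memory, which favors static control laws, and for a linear plant the usual choice is a linear gain. This work determines how much that choice can cost. The *tolerance* of a law is the compromised fraction that it withstands for every number of controllers and every re-initialization time, with zero authentication time and no saturation of the legitimate input. On a controllable linear plant with controllability index $\nu$, linear gains reach any tolerance below $1/\nu$. For each $\theta\in(0,1)$, we construct plants with arbitrarily large $\nu$, and a growing number of inputs, on which every linear gain has tolerance at most $C_\theta/\nu$, while one static Lipschitz law has $\lambda/(\lambda+\lambda_a)=\theta$. The largest possible improvement factor is therefore of order $\nu$. We also construct single-input plants of order $d$ on which the two bounds are $C/d$ and $c/(\ln d\,\ln\ln d)$. The constructions are probabilistic and the constants are poor, so the separations are asymptotic.

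*Key words:* Cyber-Physical System; Redundancy; Re-Initialization; Static Feedback; Fundamental Limitation.

## 1 Introduction

The controllers of a cyber-physical system (CPS) run on networked computers, and an intruder who takes over one of them can alter the plant input. Fu, Krishnamurthy and Khorrami [7] limit the damage by using $n$ controllers in rotation and re-initializing each after its turn. Their analysis starts from a given control law and a Lyapunov function that decays at rate $\lambda$ under that law and grows at rate at most $\lambda_a$ otherwise. The fraction $\lambda/(\lambda+\lambda_a)$ then bounds the share of controllers that may be compromised [7, Remark 4.4] or may fail to restart [7, Thm. 4].

The defender can improve these guarantees by choosing a better law. A re-initialized controller has lost its state, so static laws are attractive, and for linear plants [7] uses a gain $u=Kx$. This paper asks how far the guarantees can be improved by a law that is still static but no longer linear. We compare laws by their *tolerance* (Definition 1), which is the compromised fraction that a fixed law withstands for all $n$ and all re-initialization times. Authentication is taken to be instantaneous, and the legitimate input is not saturated.

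The same ratio of rates appears in earlier work on redundant controllers [10], controller failures [18] and denial of service [5]. Feng and Tesi [6] remove it with a predictor, but their attacker blocks only measurements, so the controller keeps its memory and the actuator. Chitour and Sigalotti [4] study single-input linear gains under intermittent actuation. They show that a small dimension-dependent outage fraction can always be tolerated, and that large fractions can defeat every gain in the plane. For uncertain linear systems, Petersen [13] and Blanchini and Megretski [2] gave examples in which nonlinear state feedback succeeds and linear feedback fails; see [15] for a recent discrete-time result. In our setting the plant is known, and the only uncertainty is when the legitimate input is applied. We know of no earlier unbounded separation between linear and nonlinear static laws in this setting.

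Consider controllable linear plants of order $d$ and controllability index $\nu$. A standard design gives linear gains any tolerance below $1/\nu$ (Proposition 1), so nonlinearity can gain a factor of at most $\nu$. The contributions of this work are:

1) an upper bound on the tolerance of every linear gain, for plants whose eigenvalues all have positive real part (Theorem 2);
2) for each $\theta\in(0,1)$, a family of plants with many inputs on which a static Lipschitz law has $\lambda/(\lambda+\lambda_a)=\theta$, while every linear gain has tolerance $O_\theta(1/\nu)$ (Theorem 3);
3) single-input plants on which the improvement factor is at least of order $d/(\ln d\ln\ln d)$, out of a possible $d$ (Theorem 4).

The bound on linear gains concerns actual instability, so no choice of Lyapunov function avoids it. Sec. 2 gives the models, and Sec. 3 constructs the nonlinear law. Sec. 4 proves the bounds, Sec. 5 applies them to random attack times, and Sec. 6 concludes.

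## 2 CPS, Attack, and Defense Models

### 2.1 The CPS Dynamics

As in [7, Example 2], the plant is
$$\dot x=Ax+Bu+Hw,\qquad x\in\mathbb R^d,\quad u\in\mathbb R^p,\quad |w|\le w_{max}.$$
The pair $(A,B)$ is controllable. Its controllability index $\nu$ is the least $k$ for which $[B,AB,\dots,A^{k-1}B]$ has rank $d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\rho(\cdot)$ for the spectral radius.

### 2.2 The Adversary and Attack Model

**Goal**: The attacker wants the state to be unbounded.

**Ability**: The attacker holds a fixed set of $m$ of the $n$ controllers. These may output any measurable signal with $|u|\le u_{max}$.

**Patterns**: A *pattern* is a function $\sigma:[0,T]\to\{0,1\}$ with finitely many jumps, where $T\ge0$. The value $1$ means that the legitimate input is absent. For $\theta\in(0,1)$, put
$$D_\theta(\sigma)=\int_0^T(\sigma(t)-\theta)\,dt .$$
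This quantity is additive when patterns are concatenated.

### 2.3 The Defender and Its Performance Measures

**Ability**: The defender runs Algorithm 1 of [7] with $n\ge2$ controllers, re-initialization time $t_r$ and zero authentication time. The controllers act in cyclic order, each for time $T_0=t_r/(n-1)$. All uncompromised controllers apply the same globally Lipschitz law $u=u_c(x)$. Like the linear gains in [7], this law is not saturated.

**Definition 1.** The *tolerance* $\operatorname{tol}(u_c)$ is the supremum of those $\theta\in[0,1]$ for which every solution is bounded, for all $n\ge2$, all $t_r>0$ and all attacks with $m<\theta n$. For $u_c(x)=Kx$ we write $\operatorname{tol}(K)$.

**Definition 2.** Positive numbers $(\lambda,\lambda_a)$ form a *rate pair* for $u_c$ if there are a radially unbounded $C^1$ function $V\ge0$ and a constant $c_0$ such that, for all $|w|\le w_{max}$,
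$$\dot V\le-\lambda V+c_0\ \text{ if }u=u_c(x),\qquad \dot V\le\lambda_aV+c_0\ \text{ if }|u|\le u_{max}.$$

These are the inequalities that [7] derives from its Assumptions 1 and 2 and uses in its theorems. Over one round, $V$ is multiplied by at most $e^{(m\lambda_a-(n-m)\lambda)T_0}$, up to an additive constant. This gives the guarantee of [7, Remark 4.4]:
$$\operatorname{tol}(u_c)\ge\frac{\lambda}{\lambda+\lambda_a}.\tag{1}$$

## 3 The Proposed Control Law

We start from open-loop plans that still work when part of them is erased, and turn them into a static law.

**Assumption 1.** There are $b>0$, $\theta_1\in(0,1)$ and $\Gamma_0>0$ with the following property. Each $x$ has a measurable plan $f_x:[0,1]\to\mathbb R^p$ with $|f_x(t)|\le\Gamma_0|x|$ such that, for every measurable $E\subset[0,1]$,
$$\Big|e^{A}x+\int_{[0,1]\setminus E}e^{A(1-t)}Bf_x(t)\,dt\Big|\le e^{b(|E|-\theta_1)}|x|.\tag{2}$$

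Executing a plan requires memory. The next theorem removes the memory by convexification. A related result for discrete-time switched systems is in [1]. The smoothing and the gradient form of the law follow [3].

**Theorem 1.** *Under Assumption 1, for every $\theta\in(0,\theta_1)$ there are a norm $W$, smooth away from the origin, and a constant $\Gamma>0$ such that*
$$V=W^2,\qquad u_c(x)=-\Gamma B^T\nabla V(x)$$
*give a globally Lipschitz law with rate pair $(2b\theta,\,2b(1-\theta))$.*

**Proof:** Write $D=D_{\theta_1}$. Given $|x(0)|\le1$ and a pattern $\sigma$ on $[0,T]$, set $w=0$ and apply
$$u(t)=(1-\sigma(t))f_{x(k)}(t-k),\qquad k\le t<k+1,\quad k=0,1,\dots$$
By (2), $|x(k)|\le e^{bD(\sigma|_{[0,k]})}$. Hence $|x(t)|$ and $|u(t)|$ are at most $Ce^{bD(\sigma|_{[0,t]})}$, with $C$ independent of $t$, $\sigma$ and $x(0)$.

Let $\mathcal G$ be the set of all points $e^{-bD(\sigma)}x(T)$ obtained in this way. It is bounded and contains the Euclidean unit ball. Let $\|\cdot\|$ be the norm whose unit ball is the closed convex hull of $\mathcal G\cup(-\mathcal G)$.

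Take $y\in\mathcal G$ and $0<h\le1$. Extending its pattern for time $h$ by ones, or by zeros, shows that $\mathcal G$ contains
$$e^{-b(1-\theta_1)h}e^{Ah}y\quad\text{and}\quad e^{b\theta_1h}\Big(e^{Ah}y+\int_0^he^{A(h-t)}B\tilde u(t)\,dt\Big),$$
for some $\tilde u$ with $|\tilde u|\le C$. Therefore, uniformly on $\mathcal G$,
$$\|y+hAy\|\le1+b(1-\theta_1)h+O(h^2),$$
$$\min_v\|y+hAy+Bv\|\le1-b\theta_1h+O(h^2).$$
Both left sides are seminorms in $y$. The bounds thus hold for every $y$ once the right sides are multiplied by $\|y\|$.

Choose finitely many vectors $\xi_j$ and a large integer $\ell$ so that
$$W(x)=\Big(\sum_j(\xi_j^Tx)^{2\ell}\Big)^{1/(2\ell)}$$
satisfies $\|x\|\le W(x)\le(1+h^2)\|x\|$. The two bounds then hold for $W$, with $O(h^2)$ constants independent of $h$.

Fix $\theta_2\in(\theta,\theta_1)$ and take $h$ small. Convexity gives $W(x+\zeta)\ge W(x)+\nabla W(x)^T\zeta$. Hence, for $x\ne0$,
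$$\nabla V^TAx\le2b(1-\theta_2)V,$$
$$\nabla V^TAx<-2b\theta_2V\quad\text{whenever }B^T\nabla V=0.$$
By compactness of the unit sphere and homogeneity, a large $\Gamma$ gives
$$\nabla V^TAx-\Gamma|B^T\nabla V|^2\le-2b\theta_2V\quad\text{for all }x.$$

The gradient $\nabla V$ is homogeneous of degree one and smooth off the origin, so it is globally Lipschitz. Bounded inputs and disturbances add $O(\sqrt V)$ to $\dot V$. This is at most $2b(\theta_2-\theta)V+c_0$ for a suitable $c_0$, which gives the stated rates. $\square$

**Remark 3.1.** The law uses no clock, checkpoint or anomaly detector, and it does not depend on $n$ or $t_r$. With $W$ as the state norm, it satisfies Assumptions 1 and 2 of [7]. Since $V$ is comparable to $|x|^2$, bounds on $\mathbb E[V]$ are mean-square bounds on the state.

## 4 Analysis of the Attacks and Defenses

### 4.1 Performance of Linear Gains

The baseline is the parametric Lyapunov design of [19], used at high gain.

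**Proposition 1.** *For every $\theta<1/\nu$, some linear gain has a rate pair with quadratic $V$ and $\lambda/(\lambda+\lambda_a)\ge\theta$.*

**Proof:** For large $\eta$, let $Q=\int_0^\infty e^{-\eta t}e^{-At}BB^Te^{-A^Tt}dt$. Then $Q\succ0$ and $AQ+QA^T+\eta Q=BB^T$.

The number $\eta\,\xi^TQ\xi$ is the squared norm of $t\mapsto B^Te^{-A^Tt/\eta}\xi$ in $L^2([0,\infty),e^{-t}dt)$. Let $\varphi$ be the Taylor polynomial of degree $\nu-1$ of this function. By the definition of $\nu$, we have $\|\varphi\|\ge c\eta^{1-\nu}|\xi|$ for some $c>0$. The remainder has norm $O(\eta^{-\nu})|\xi|$.

The Laguerre polynomials are orthonormal in this space and equal $1$ at zero, so $|\varphi(0)|^2\le\nu\|\varphi\|^2$. Hence $BB^T\preceq(\nu+o(1))\eta Q$.

Take $V=x^TQ^{-1}x$ and $K=-\frac12B^TQ^{-1}$. For $w=0$, we get $\dot V=-\eta V$ when $u=Kx$, and $\dot V\le(\nu-1+o(1))\eta V$ when $u=0$. Bounded inputs and disturbances change these rates by arbitrarily small amounts. $\square$

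For the upper bound, we first show that stability under all sparse patterns forces a common norm with two rates. The norm is that of Rota and Strang [14]. For matrices $F_0,F_1$, let $\Phi_\sigma$ be the transition matrix of $\dot x=F_{\sigma(t)}x$ over the pattern $\sigma$.

**Lemma 1.** *Let $F_0,F_1$ be complex square matrices with no common nontrivial invariant subspace, and let $F_1$ have an eigenvalue with positive real part. Let $\theta\in(0,1)$, and suppose that $\rho(\Phi_\sigma)\le1$ whenever $D_\theta(\sigma)<0$. Then there are $b>0$ and a complex vector norm such that, for $t\ge0$,*
$$\|e^{F_0t}\|\le e^{-b\theta t},\qquad\|e^{F_1t}\|\le e^{b(1-\theta)t}.$$

**Proof:** The span of the $\Phi_\sigma$ is a unital algebra containing $F_0$ and $F_1$. By Burnside's theorem, it is the full matrix algebra. Choose a basis $\{\Phi_j\}$ of transition matrices.

For any $X$ and $Y$, the product of an entry of $X$ and an entry of $Y$ equals $\operatorname{tr}(XEYE')$ for suitable matrix units $E,E'$. Expanding these in the basis gives a constant $C$ with
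$$\rho(X)\rho(Y)\le C\max_{j,j'}|\operatorname{tr}(X\Phi_jY\Phi_{j'})|.\tag{3}$$

Let $X$ and $Y$ be transition matrices of patterns whose $D_\theta$-values are $D_+>0$ and $D_-<0$. For each $k$, choose an integer $l=kD_+/|D_-|+O(1)$ so that every $X^k\Phi_jY^l\Phi_{j'}$ comes from a pattern with $D_\theta<0$. These products have bounded traces, so (3) gives $\rho(X)^k\rho(Y)^l=O(1)$. Letting $k\to\infty$ yields
$$\frac{\ln\rho(X)}{D_+}\le\frac{\ln\rho(Y)}{D_-}.$$

Let $b$ be the supremum of the left side. It is finite, and the pattern $\sigma\equiv1$ shows that it is positive. We obtain $\ln\rho(\Phi_\sigma)\le bD_\theta(\sigma)$ when $D_\theta(\sigma)\ne0$, and by continuity for all $\sigma$.

The matrices $\Psi_\sigma=e^{-bD_\theta(\sigma)}\Phi_\sigma$ therefore form a semigroup with bounded traces. In particular, $\operatorname{tr}(\Psi_\sigma\Phi_j)$ is bounded in $\sigma$ for each $j$, so the semigroup is bounded. The norm $\|x\|=\sup_\sigma|\Psi_\sigma x|$ has the required properties. $\square$

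The next lemma is the main estimate. It holds in an arbitrary norm, and its constant does not depend on the dimension.

**Lemma 2.** *Let $M,M_c$ be complex square matrices with $\operatorname{rank}(M-M_c)=p$. Suppose that $\|e^{M_ct}\|\le1$ and $\|e^{Mt}\|\le e^t$ for $t\ge0$, in the operator norm induced by some complex vector norm. If the eigenvalues $\mu_j$ of $M$ satisfy $\operatorname{Re}\mu_j>0\ge\operatorname{Im}\mu_j$, then*
$$\Sigma:=\sum_j\frac{\operatorname{Re}\mu_j}{1+|\operatorname{Im}\mu_j|}\le1000\,p .$$

**Proof:** By subtracting $\epsilon I$ from both matrices and finally letting $\epsilon\downarrow0$, we may assume that the eigenvalues $\zeta_j$ of $M_c$ have negative real parts. Note that $\operatorname{Re}\mu_j\le1$. With principal logarithms, define
$$F(s)=\sum_j\operatorname{Log}(s-\zeta_j)-\sum_j\operatorname{Log}(s-\mu_j).$$
This function is holomorphic near $\mathcal Q=\{\operatorname{Re}s\ge0,\ \operatorname{Im}s>0\}$, and $e^{F(s)}=\det(sI-M_c)/\det(sI-M)$.

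*Step 1: the phase on the imaginary axis.* Let $3\le y\le5$. Then $\arg(iy-\zeta_j)<\pi/2$, while
$$\arg(iy-\mu_j)=\frac\pi2+\arctan\frac{\operatorname{Re}\mu_j}{y+|\operatorname{Im}\mu_j|}.$$
Since $\arctan t\ge t/2$ on $[0,1]$,
$$-\operatorname{Im}F(iy)\ge\Sigma/10.\tag{4}$$

*Step 2: the phase away from the axis.* By the Lie product formula, every convex combination $M'$ of $M$ and $M_c$ satisfies $\|e^{M't}\|\le e^t$. Thus $M'$ has no eigenvalue with real part above $1$.

Let $s\in\mathcal Q$ with $\operatorname{Re}s>1$. If $(sI-M)^{-1}(sI-M_c)$ had an eigenvalue $-t\le0$, then $s$ would be an eigenvalue of $(M_c+tM)/(1+t)$. Its eigenvalues therefore avoid $(-\infty,0]$, and at most $p$ of them differ from $1$.

The sum of their principal arguments is continuous in $s$ and agrees with $\operatorname{Im}F(s)$ modulo $2\pi$. Both tend to zero as $\operatorname{Re}s\to\infty$, so they are equal. By continuity,
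$$|\operatorname{Im}F(1+iy)|\le\pi p\qquad(y>0).\tag{5}$$

*Step 3: the modulus in between.* Put $z=2+4i$ and $v(s)=\operatorname{Re}(F(s)-F(z))$. Let $R=(zI-M)^{-1}$ and $R_c=(zI-M_c)^{-1}$. Then
$$e^{-v(s)}=\left|\frac{\det(I+(s-z)R)}{\det(I+(s-z)R_c)}\right|=|\det(I+Y)|,$$
where
$$Y=(s-z)(R-R_c)\big(I+(z-s)(sI-M_c)^{-1}\big).$$
Since $R-R_c=R(M-M_c)R_c$, the matrix $Y$ has rank at most $p$. Hence $|\det(I+Y)|\le(1+\|Y\|)^p$. Writing resolvents as Laplace transforms gives $\|R\|\le1$, $\|R_c\|\le\frac12$ and $\|(sI-M_c)^{-1}\|\le1/\operatorname{Re}s$.

For $0<\tau\le1$, consider the half-disc
$$\mathcal D_\tau=\{s:\ |s-\tau-4i|\le3,\ \operatorname{Re}s\ge\tau\}\subset\mathcal Q.$$
On it, $|s-z|\le5$, so $1+\|Y\|\le46/\tau$. Thus $v+p\ln(46/\tau)$ is nonnegative and harmonic on $\mathcal D_\tau$, and its value at $z$ is $p\ln(46/\tau)$.

With $a=2-\tau$, the Poisson kernel of $\mathcal D_\tau$ from $z$ to the boundary point $\tau+i(4+t)$ is
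$$\frac1\pi\left(\frac{a}{a^2+t^2}-\frac{9a}{81+a^2t^2}\right)=\frac{a(9-a^2)(9-t^2)}{\pi(a^2+t^2)(81+a^2t^2)}.$$
On $1\le a\le2$, $|t|\le1$, it is smallest at $a=2$, $|t|=1$, where it exceeds $1/17$. It follows that
$$\int_3^5|v(\tau+iy)|\,dy\le(17+2)\,p\ln(46/\tau).$$
Integrating in $\tau$ gives
$$\int_0^1\!\!\int_3^5|v(\tau+iy)|\,dy\,d\tau\le92\,p.\tag{6}$$

*Step 4: comparing the phases.* Let $\psi(y)=1-|y-4|$ on $[3,5]$, so that $\int\psi=1$ and $|\psi'|=1$. The Cauchy–Riemann equations and integration by parts give
$$\int_3^5\psi(y)\operatorname{Im}\big(F(1+iy)-F(iy)\big)dy=\int_0^1\!\!\int_3^5\psi'(y)\,v(\tau+iy)\,dy\,d\tau .$$
By (4)–(6), $\Sigma/10-\pi p\le92p$. $\square$

**Theorem 2.** *Suppose that all eigenvalues $s_1,\dots,s_d$ of $A$, counted with multiplicity, have positive real part. Let $\omega=\max_j\operatorname{Im}s_j$. Then every gain $K$ satisfies*
$$\sum_{j=1}^d\min\Big\{\operatorname{tol}(K),\ \frac{\operatorname{Re}s_j}{\omega-\operatorname{Im}s_j}\Big\}\le1000\,p,\tag{7}$$
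*where a fraction with zero denominator is $+\infty$.*

**Proof:** We may assume $\operatorname{tol}(K)>0$. Fix $0<\theta<\operatorname{tol}(K)$, and put $F_0=A+BK$ and $F_1=A$.

Let $\sigma$ be a pattern on $[0,T]$ with $D_\theta(\sigma)<0$. Take $n$ controllers and $t_r=T(n-1)/n$, so that a round lasts $T$. Compromise those controllers whose first turn begins at a time when $\sigma=1$. Let them output zero, and set $w=0$. For large $n$ we have $m<\theta n$, so the transition matrix of a round has spectral radius at most $1$. This matrix tends to $\Phi_\sigma$ as $n\to\infty$. Hence $\rho(\Phi_\sigma)\le1$.

Over $\mathbb C$, bring $F_0$ and $F_1$ to a common block triangular form with irreducible diagonal pairs $(F_0',F_1')$. The ranks $p'$ of the differences $F_0'-F_1'$ sum to at most $\operatorname{rank}(BK)\le p$.

Lemma 1 applies to each diagonal pair and gives it a norm and a number $b>0$. Apply Lemma 2 to
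$$M=\frac{F_1'+(b\theta-i\omega)I}{b},\qquad M_c=\frac{F_0'+(b\theta-i\omega)I}{b}.$$
Summing over the eigenvalues of $F_1'$, we get
$$1000\,p'\ge\sum_j\frac{b\theta+\operatorname{Re}s_j}{b+\omega-\operatorname{Im}s_j}\ge\sum_j\min\Big\{\theta,\frac{\operatorname{Re}s_j}{\omega-\operatorname{Im}s_j}\Big\}.$$
Add these inequalities over the blocks and let $\theta\uparrow\operatorname{tol}(K)$. $\square$

**Remark 4.1.** The proof uses only controllers that output zero, as in [7, Thm. 4]. The bound also holds against the constant attack $u=u_{max}$ of [7], because the difference of two solutions obeys the same linear equation.

**Remark 4.2.** The destabilizing $n$ and $t_r$ depend on $K$. This is unavoidable. If they are fixed first, the gain of Proposition 1 makes $e^{(A+BK)T_0}$ arbitrarily small, since the condition number of $Q$ grows only polynomially in $\eta$. One uncompromised controller then suffices. Theorem 2 limits guarantees that, like (1), depend on the law and the fraction $m/n$ alone.

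### 4.2 Performance with Many Inputs

For equally spaced frequencies with a common growth rate, the left side of (7) behaves like a harmonic sum. It diverges however small the growth rate is. We now choose the input matrix so that such a plant nevertheless satisfies Assumption 1 with $\theta_1$ close to $1$.

We use the Sudakov–Fernique inequality [17, Thm. 7.2.11]: if centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. The proof below combines a Chevet–Gordon comparison [8] with the polar decomposition argument of [12]. Related norm bounds for Gaussian block matrices are in [9].

**Lemma 3.** *For each $\beta\in(0,1)$ there is an integer $q$ with the following property. For every $N\ge1$ and $r=N^2$, there are $U_1,\dots,U_N\in\mathbb C^{qr\times r}$ with $U_k^*U_k=I$ such that*
$$\int_E\Big|\sum_{k=1}^Ne^{2\pi ikt}U_kx_k\Big|^2dt\le\frac{1+\beta}2\sum_{k=1}^N|x_k|^2$$
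*for all $x_k\in\mathbb C^r$ and all measurable $E\subset[0,1]$ with $|E|\le\beta$.*

**Proof:** For matrices $\mathbf G=(G_1,\dots,G_N)$, define
$$Z(\mathbf G)=\sup_{x,y}\sum_k\operatorname{Re}(y_k^*G_kx_k).$$
Here $\sum|x_k|^2\le1$, and $y$ ranges over functions in the unit ball of $L^2([0,1];\mathbb C^{qr})$ that vanish outside a set of measure at most $\beta$. The vectors $y_k=\int_0^1e^{-2\pi ikt}y(t)dt$ are the Fourier coefficients of $y$. Thus $\sum|y_k|^2\le1$ and $\|y\|_{L^1}\le\sqrt\beta$. By duality, it suffices to find isometries with $Z(\mathbf U)^2\le(1+\beta)/2$.

Put $\eta=q^{-1/2}$. For any vectors $\xi,\xi'$ and $\zeta,\zeta'$, the Frobenius norm satisfies
$$\|\zeta\xi^*-\zeta'\xi'^*\|_F^2\le(1+\eta)\big||\xi|\zeta-|\xi'|\zeta'\big|^2+(1+\eta^{-1})\big||\zeta|\xi-|\zeta'|\xi'\big|^2.\tag{8}$$
For unit vectors, this follows from the triangle inequality. For general vectors, apply the identity $|ae-a'e'|^2=(a-a')^2+aa'|e-e'|^2$, valid for unit $e,e'$, to all three terms, with $a=|\xi||\zeta|$ and $a'=|\xi'||\zeta'|$.

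Let $G_k\in\mathbb C^{qr\times r}$, $g_k\in\mathbb C^{qr}$ and $h_k\in\mathbb C^r$ have independent standard complex Gaussian entries. By (8) and the Sudakov–Fernique inequality,
$$\mathbb EZ(\mathbf G)\le\sqrt{1+\eta}\;\mathbb E\sup\sum_k|x_k|\operatorname{Re}(y_k^*g_k)+\sqrt{1+\eta^{-1}}\;\mathbb E\sup\sum_k|y_k|\operatorname{Re}(x_k^*h_k).$$
Let $\mathbf g$ and $\mathbf h$ be the matrices with columns $g_k$ and $h_k$. The first sum equals
$$\operatorname{Re}\int_0^1y(t)^*\sum_ke^{2\pi ikt}|x_k|g_k\,dt\le\sqrt\beta\,\|\mathbf g\|_2.$$
The second is at most $\max_k|h_k|\le\|\mathbf h\|_2$.

An $\ell\times N$ standard complex Gaussian matrix $X$ has $\mathbb E\|X^*X-\ell I\|_F^2=N^2\ell$, and hence $\mathbb E\|X\|_2^2\le\ell+N\sqrt\ell$. So $\mathbb E\|\mathbf g\|_2^2\le qr(1+\eta)$ and $\mathbb E\|\mathbf h\|_2^2\le2r$. Therefore
$$\mathbb EZ(\mathbf G)\le\sqrt{qr}\Big((1+\eta)\sqrt\beta+\sqrt{2\eta(1+\eta)}\Big).$$

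Write $G_k=U_kP_k$ with $P_k=(G_k^*G_k)^{1/2}$. By unitary invariance, $U_k$ is independent of $P_k$, and $\mathbb EP_k=(\mathbb Es)I$, where $s$ is a uniformly chosen singular value of $G_k$. We have $\mathbb Es^2=qr$ and $\mathbb Es^4=qr(qr+r)$. Hölder's inequality gives
$$\mathbb Es\ge\frac{(\mathbb Es^2)^{3/2}}{(\mathbb Es^4)^{1/2}}=\sqrt{\frac{qr}{1+\eta^2}}.$$
Since $Z$ is convex and homogeneous, conditional Jensen gives $(\mathbb Es)\,\mathbb EZ(\mathbf U)\le\mathbb EZ(\mathbf G)$. Hence
$$\mathbb EZ(\mathbf U)\le\sqrt{1+\eta^2}\Big((1+\eta)\sqrt\beta+\sqrt{2\eta(1+\eta)}\Big).$$
The right side does not depend on $N$ and tends to $\sqrt\beta$ as $q\to\infty$. $\square$

**Theorem 3.** *For every $\theta\in(0,1)$ there are a constant $C_\theta$ and controllable plants, with arbitrarily large controllability index $\nu$ and $O_\theta(\nu^2)$ inputs, on which:*

*(a) a static, globally Lipschitz law has a rate pair with $\lambda/(\lambda+\lambda_a)=\theta$, where $\lambda$ and $\lambda_a$ depend only on $\theta$;*

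*(b) every linear gain satisfies $\operatorname{tol}(K)\le C_\theta/\nu$.*

**Proof:** Set
$$\beta=\frac{1+\theta}2,\qquad b=\ln\frac2{1+\beta},\qquad\theta_1=\frac{\theta+\beta}2,\qquad\alpha=b(\beta-\theta_1).$$
Take $q$, $r$ and $U_k$ from Lemma 3, and consider
$$\dot x_k=(\alpha+2\pi ik)x_k+U_k^*u,\qquad k=1,\dots,N,$$
with $x_k\in\mathbb C^r$ and $u\in\mathbb C^{qr}$. Regard this as a real plant with $d=2Nr$ and $p=2qr$, and add any disturbance term $Hw$.

(a) The map $(\mathcal Tx)(t)=\sum_ke^{2\pi ikt}U_kx_k$ is an isometry into $L^2([0,1];\mathbb C^{qr})$. Choose the plan $f_x(t)=-e^{\alpha t}(\mathcal Tx)(t)$, which is bounded by $e^\alpha\sqrt N|x|$. The vector on the left of (2) is
$$e^\alpha\big(x-\mathcal T^*1_{[0,1]\setminus E}\mathcal Tx\big)=e^\alpha\,\mathcal T^*1_E\mathcal Tx .$$
Its norm is always at most $e^\alpha|x|$. By Lemma 3, it is at most $e^{\alpha-b}|x|$ when $|E|\le\beta$. In both cases it is at most
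$$e^{\alpha+b(|E|-\beta)}|x|=e^{b(|E|-\theta_1)}|x|.$$
Assumption 1 holds, and Theorem 1 gives the rate pair $(2b\theta,2b(1-\theta))$.

(b) With $E=\emptyset$, the plan steers every state to zero, so the plant is controllable. The minimal polynomial of $A$ has degree $2N$, so
$$N/q=d/p\le\nu\le2N.$$
The eigenvalues of $A$ are $\alpha\pm2\pi ik$, each with multiplicity $r$. Writing $\vartheta=\operatorname{tol}(K)$ and dividing (7) by $r$, we get
$$2000\,q\ge\sum_{j=0}^{N-1}\frac{\alpha\vartheta}{\alpha+2\pi\vartheta j}\ge\frac\alpha{2\pi}\ln\Big(1+\frac{2\pi\vartheta N}\alpha\Big).$$
Thus (b) holds with $C_\theta=(\alpha/\pi)\,e^{4000\pi q/\alpha}$. $\square$

**Remark 4.3.** By Proposition 1, the best tolerance of a static law is at most $\nu$ times the best tolerance of a linear gain, on every controllable plant. Theorem 3 attains this order. By (1), part (b) also bounds $\lambda/(\lambda+\lambda_a)$ for every linear gain and every Lyapunov function.

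**Remark 4.4.** The improvement needs a nonquadratic $V$ as well. Suppose that $V$ is quadratic, and choose coordinates with $V=|x|^2$. The input does not affect $\dot V$ on $\ker B^T$. Hence $A+A^T\preceq-\lambda I$ on that subspace, and $A+A^T\preceq\lambda_aI$ everywhere. If $\operatorname{tr}A\ge0$, taking traces gives $\lambda/(\lambda+\lambda_a)\le p/d$ for every control law.

### 4.3 Performance with a Single Input

With one input, we spread each plan evenly in time by choosing the frequencies. The use of such flat representations against erasures goes back to [11]. We need the following case of Talagrand's theorem [16].

*There are absolute constants $\delta_0\in(0,1]$ and $C_1$ such that every set of $N\ge3$ integers has a subset $\Lambda$ with at least $\delta_0N$ elements for which*
$$\|y\|_{L^2[0,1]}\le\kappa\|y\|_{L^1[0,1]},\qquad\kappa=C_1\sqrt{\ln N\,\ln\ln N},\tag{9}$$
*whenever $y$ is a complex linear combination of the functions $e^{2\pi ikt}$, $k\in\Lambda$.*

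**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every even $d\ge16$, some controllable single-input plant of order $d$ has the following properties:*

*(a) a static, globally Lipschitz law has a rate pair with $\lambda/(\lambda+\lambda_a)\ge c/(\ln d\,\ln\ln d)$;*

*(b) every linear gain satisfies $\operatorname{tol}(K)\le C/d$.*

**Proof:** Let $N=\lceil d/(2\delta_0)\rceil\le d/\delta_0$. Choose $\Lambda\subset\{N+1,\dots,2N\}$ satisfying (9), and discard elements until $d/2$ remain. Put $\alpha=5000\pi/\delta_0$, and consider the real plant
$$\dot x_k=(\alpha+2\pi ik)x_k+u,\qquad x_k\in\mathbb C,\quad k\in\Lambda,\quad u\in\mathbb R.$$

(a) By (9) and the Hahn–Banach theorem, each $x$ has a complex function $g_0$ with $\|g_0\|_\infty\le\kappa|x|$ and Fourier coefficients $\hat g_0(k)=x_k$ for $k\in\Lambda$.

There is a modulated de la Vallée Poussin kernel of $L^1$ norm at most $3$ whose Fourier coefficients equal $1$ on $[N,3N]$ and vanish for $k\le0$. Convolve $g_0$ with it, and let $g$ be twice the real part of the result. Then $g$ is real, $\hat g(k)=x_k$ on $\Lambda$, and $\|g\|_\infty\le6\kappa|x|$.

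With the plan $f_x(t)=-e^{\alpha t}g(t)$, the vector on the left of (2) has components $e^\alpha\widehat{1_Eg}(k)$. It vanishes for $E=\emptyset$, which proves controllability. Put $b=18e^{2\alpha+2}\kappa^2$. By Bessel's inequality, the norm of this vector is at most
$$6e^\alpha\kappa\sqrt{|E|}\,|x|=e^{-1}\sqrt{2b|E|}\,|x|\le e^{b(|E|-1/b)}|x|.$$
Assumption 1 holds with $\theta_1=1/b$. Theorem 1 with $\theta=1/(2b)$ proves (a).

(b) The $d/2$ eigenvalues in the upper half-plane satisfy
$$\frac{\operatorname{Re}s_j}{\omega-\operatorname{Im}s_j}\ge\frac\alpha{2\pi N}\ge\frac{2500}d.$$
So (7) gives $\min\{\operatorname{tol}(K),2500/d\}\le2000/d$. This forces $\operatorname{tol}(K)\le2000/d$. $\square$

## 5 Example of Exponential Attack Times

The separation also affects how many controllers the main condition of [7] requires. Suppose that each turn is compromised after an independent exponential time $t_a'$ of rate $\gamma$, and that authentication takes no time. Put $Y=\max\{T_0-t_a',0\}$ and $\theta=\lambda/(\lambda+\lambda_a)$. The sufficient condition for mean-square boundedness in [7, Thm. 3] reads
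$$\mathbb E\,e^{(\lambda+\lambda_a)Y}<e^{\lambda T_0}.\tag{10}$$

**Linear gains**: By Jensen's inequality, (10) requires $\mathbb EY<\theta T_0$. Also,
$$\frac{\mathbb EY}{T_0}=1-\frac{1-e^{-\gamma T_0}}{\gamma T_0}\ge\frac{\gamma T_0}{2+\gamma T_0}.$$
Hence $n-1>\gamma t_r(1/\theta-1)/2$. On the plants of Theorem 3 with target fraction $1/2$, every linear gain with every Lyapunov function therefore needs
$$n>1+\frac{\gamma t_r}2\Big(\frac\nu{C_{1/2}}-1\Big)$$
in order to satisfy (10).

**The proposed law**: On the same plants, the nonlinear law has $\lambda=\lambda_a=b<1$. Suppose that
$$n\ge1+2t_r\max\{\gamma,1\}.$$
Then $2\lambda Y\le1$ and $\gamma T_0\le1/2$. Using $e^t\le1+2t$ on $[0,1]$ and $\mathbb EY\le\gamma T_0^2/2$, we get
$$\mathbb Ee^{2\lambda Y}\le1+2\lambda\gamma T_0^2\le1+\lambda T_0<e^{\lambda T_0}.$$

Thus (10) requires a number of controllers growing linearly in $\nu$ for linear gains, and a number independent of $\nu$ for the nonlinear law. This comparison concerns condition (10). It does not assert that linear gains are unstable under these particular random attacks.

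## 6 Conclusion

The compromised fraction guaranteed by the rotation scheme of [7] can be improved by a factor of order $\nu$, and no more, by replacing the best linear gain with a nonlinear static law. On the many-input plants constructed here, the tolerance rises from $O_\theta(1/\nu)$ to any prescribed $\theta<1$. With one input, the largest improvement factor is determined up to $\ln d\ln\ln d$. These statements concern guarantees that hold for all $n$ and $t_r$, with zero authentication time and unsaturated legitimate inputs. Closing the single-input gap and finding explicit examples of moderate order remain open.
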